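\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,esint}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sup}{\mathscr{S}}
\newcommand{\Wloc}{W^{2,p}_{\mathrm{loc}}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\val}{val}

\begin{document}

\title[An ergodic problem without growth conditions]{An ergodic problem without growth conditions: duality for subquadratic Bellman equations with measurable controlled diffusion and coercive cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the ergodic Hamilton-Jacobi-Bellman equation in $\R^m$ for a uniformly elliptic controlled diffusion whose drift $\xi$ can be chosen freely at a cost of order $|\xi|^q$, $q>2$. The diffusion matrix is only measurable in the state. The running cost is coercive and locally in $L^p$, $p>m$, with arbitrary growth and oscillation. We prove that the least cost of a stationary Fokker-Planck-Kolmogorov measure equals the supremum of the constants that admit a $\Wloc$ subsolution, although nothing is required of subsolutions at infinity. If the diffusion matrix is also continuous, there is exactly one solution $(c,u)$ with $u$ bounded from below, up to adding a constant to $u$, and $c$ is the common value. The main tool is a growth estimate for subsolutions in terms of nonnegative supersolutions, which needs no regularity of the coefficients.
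\end{abstract}

\maketitle

\section{Introduction}

We study an ergodic problem in $\R^m$, $m\geq2$, in which the controller acts on both the diffusion and the drift, and no upper bound at infinity is imposed on the cost or on the unknown. The problem is
\begin{equation}\label{eq:hjb}
\textit{Find } (c,u)\in\R\times \Wloc(\R^m) \textit{ such that }\quad H[u]=c\quad\text{a.e. in }\R^m,
\end{equation}
where
\begin{gather*}
H[u](x):=\min_{(\alpha,\xi)\in A\times\R^m}\{\mathcal L_{\alpha,\xi}u(x)+f(x,\alpha,\xi)\},\\
\mathcal L_{\alpha,\xi}u(x):=\tr(a(x,\alpha)D^2u(x))+\xi\cdot\nabla u(x),
\end{gather*}
and $A$ is a compact metric space. We call $v$ a \emph{subsolution} if $H[v]\geq c$ a.e., and $u$ a \emph{supersolution} if $H[u]\leq c$ a.e.

We fix $\Lambda\geq1$, $m<p<\infty$ and $q>2$, and we set
\[
\gamma:=\frac q{q-1}\in(1,2),\qquad \beta:=q-2=\frac{2-\gamma}{\gamma-1}.
\]
Let $\mathbb S$ be the set of symmetric $m\times m$ matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$. The standing assumptions are the following.
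\begin{description}
\item[A1] The maps $a:\R^m\times A\to\mathbb S$ and $f:\R^m\times A\times\R^m\to[1,\infty)$ are Borel in $x$ and continuous in the controls.
\item[A2] With $g(x,\alpha):=f(x,\alpha,0)$, we have $\Lambda^{-1}(g+|\xi|^q)\leq f\leq\Lambda(g+|\xi|^q)$.
\item[A3] $\bar g:=\max_\alpha g(\cdot,\alpha)\in L^p_{\mathrm{loc}}(\R^m)$, and $\min_\alpha g(x,\alpha)\to\infty$ as $|x|\to\infty$.
\end{description}
The existence of a solution will require one more assumption.
\begin{description}
\item[A4] The map $a$ is continuous on $\R^m\times A$.
\end{description}
For instance, the choice $f=\ell(x,\alpha)+\frac1q|\xi-b(x,\alpha)|^q$ with $|b|^q\leq C\ell$ leads to
\[
\min_{\alpha\in A}\{\tr(a(x,\alpha)D^2u)+b(x,\alpha)\cdot\nabla u+\ell(x,\alpha)\}-\tfrac1\gamma|\nabla u|^\gamma=c.
\]

Kouhkouh \cite{Ko} approaches ergodic Bellman equations with unbounded measurable data through a pair of optimization problems in duality (his unknown is our $-u$). Let $\mathcal M$ be the set of probability measures $\pi$ on $\R^m\times A\times\R^m$ with $\int f\,d\pi<\infty$ that solve the Fokker-Planck-Kolmogorov equation
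\begin{equation}\label{eq:fpk}
\int\mathcal L_{\alpha,\xi}\varphi(x)\,d\pi(x,\alpha,\xi)=0\qquad\forall\,\varphi\in C_0^\infty(\R^m).
\end{equation}
In our setting the two problems read
\begin{gather}
\inf\Big\{\int f\,d\pi\;:\;\pi\in\mathcal M\Big\},\tag{$\mathfrak P$}\label{P}\\
\sup\big\{c\;:\;H[v]\geq c\text{ a.e. for some }v\in\Wloc(\R^m)\big\}.\tag{$\mathfrak D$}\label{D}
\end{gather}
In \cite{Ko} the controls range in a compact set, the drift points inward, and the dual variable has a prescribed polynomial growth. With compact controls some such restriction is unavoidable (Remark \ref{rmk:compact}). We show that none is needed when the drift is free and has a cost as in (A2). The hard inequality is then $\val\eqref{D}\leq\val\eqref{P}$, because an arbitrary subsolution is not an admissible test function in \eqref{eq:fpk}.

Our \textbf{main result} (Theorem \ref{thm:main}) is the following. \textit{Assume (A1)--(A3).
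\begin{enumerate}[label=(\roman*)]
\item (Duality) Problem \eqref{P} has a minimizer, and $\val\eqref{P}=\val\eqref{D}$.
\item (Comparison) If $u,v\in\Wloc(\R^m)$ satisfy $H[u]\leq c\leq H[v]$ and $u$ is bounded from below, then $u-v$ is constant.
\item (Existence and uniqueness) If (A4) also holds, then \eqref{eq:hjb} has exactly one solution with $u$ bounded from below, up to adding a constant to $u$, and $c=\val\eqref{P}$.
\end{enumerate}}

\textbf{Related results.} Linear programs over invariant measures are classical in ergodic control, see \cite{ABG}. We only discuss work on uniqueness in the whole space and on measurable diffusions.

\noindent\textbullet\quad\textbf{Uncontrolled diffusion.} For $\Delta u-\frac1\gamma|\nabla u|^\gamma+\ell(x)=c$ with $\gamma\geq2$, Barles and Meireles \cite{BM} prove uniqueness of the solution bounded from below for every coercive, locally Lipschitz $\ell$. They use the Hopf-Cole transformation. A concave change of unknown creates a term of order $|\nabla u|^2$, which the Hamiltonian no longer absorbs when $\gamma<2$. In that range, the results of \cite{Ic,Ci,BM,QR} impose growth conditions on $\ell$. The work closest to ours is by Arapostathis, Biswas and Caffarelli \cite{ABC}, extended to systems in \cite{ABR}. It identifies $c$ with the value of \eqref{P} and proves uniqueness when $|\nabla\ell|\leq C(1+|\ell|^{2-1/\gamma})$. That condition is used to control the quadratic term through a Bernstein estimate.

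\noindent\textbullet\quad\textbf{Fully nonlinear equations.} The ergodic problem is treated in \cite{BC,Ko} under a Lyapunov condition and in a class of prescribed growth. For superlinear gradient terms and a zero-order term, comparison and uniqueness results are found in \cite{KL,GKLV}.

\noindent\textbullet\quad\textbf{Measurable diffusion.} Generalized solutions need not be unique even in a ball \cite{Na}, and \cite{CPP} represents the extremal solutions of Dirichlet problems. No gradient bound is available: Le, Sun and Tran \cite{LST} show that in dimension three there is not even an interior $W^{1,1}$ estimate depending only on ellipticity. Operators with measurable coefficients enter our proof even when $a$ is smooth, since an optimal feedback is only measurable.

Our method does not estimate $\nabla u$. Its core is Theorem \ref{thm:growth}, which shows that a subsolution $v$ and a nonnegative supersolution $u$ satisfy $v\leq Ku+C$, with $K$ depending only on the structure constants. To prove it, we attach to each point the first radius $\rho$ at which $v$ oscillates, in measure, by a large multiple of $\rho^{-\beta}$. We then truncate the typical value of $v$ at that radius, rather than $v$ itself, and we maximize a function that rewards small $\rho$. Near a maximum the gradient of $v$ turns out to be small in measure. For the Laplacian, Poincar\'e's inequality would now contradict the choice of $\rho$. For measurable coefficients we use instead a constancy theorem for differences of supersolutions, Proposition \ref{prop:const}.

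Three known devices complete the argument: a doubling iteration as in \cite{PQS}, the convexity argument of Marcus and V\'eron \cite{MV}, and a convex version of Krylov's cut-off of fully nonlinear operators \cite{Kr1}.

\textbf{Section \ref{sec:survey}} collects the results that we quote. \textbf{Section \ref{sec:prelim}} proves the constancy theorem and the growth estimate. \textbf{Section \ref{sec:main}} treats the primal problem, the dual problem and the ergodic equation, in this order.

\section{Survey of known results}\label{sec:survey}

By an \emph{operator} we mean $Lw=\tr(a(x)D^2w)$ with $a:\R^m\to\mathbb S$ measurable. The Pucci operators $\mathcal P^-w$ and $\mathcal P^+w$ are the minimum and the maximum of $\tr(aD^2w)$ over $a\in\mathbb S$. The \emph{proportion} of a set $E$ in a ball $B$ is $|E\cap B|/|B|$. A $\Wloc$ function that satisfies an elliptic inequality with continuous ingredients a.e. also satisfies it in the viscosity sense \cite{CCKS}.

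\subsection{Supersolutions of Pucci's equation}
Let $\Sup(D)$ be the class of locally bounded, lower semicontinuous viscosity solutions of $\mathcal P^-z\leq0$ in $D$. It is closed under taking minima. A function defined a.e. belongs to $\Sup(D)$ if it has such a representative. The next statements are proved in \cite[Theorem 4.8 and Lemma 7.8]{CC} for continuous functions, and they extend to $\Sup$ by inf-convolution.

\begin{theorem}\label{thm:KS}
There is $\epsilon_0=\epsilon_0(m,\Lambda)>0$ such that the following hold for $0<\kappa<1$, with $C=C(m,\Lambda,\kappa)$ and $[z]_B:=(\fint_B|z|^{\epsilon_0})^{1/\epsilon_0}$.
\begin{enumerate}[label=(\roman*)]
\item (Weak Harnack inequality) If $0\leq z\in\Sup(B_r)$, then $[z]_{B_{\kappa r}}\leq C\inf_{B_{\kappa r}}z$.
\item If $h,-h\in\Sup(B_r)$, then $\sup_{B_{r/2}}|h|\leq C[h]_{B_r}$.
\item If $z\in\Sup(B_1)$ and $|z|\leq1$, then outside a set of measure $Ct^{-\epsilon_0}$, every point of $B_\kappa$ is a contact point of $z$ with a paraboloid of Hessian $-tI$ lying below $z$ in $B_1$.
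\end{enumerate}
\end{theorem}

\subsection{Green functions}
The following facts are due to Bauman \cite{Ba}, Fabes and Stroock \cite{FS}, Escauriaza and Kenig \cite{EK}, and Escauriaza \cite{Es}. We write $W(E)=\int_EW\,dx$.

\begin{theorem}\label{thm:green}
Let $L$ be an operator with smooth coefficients. There is a solution $W>0$ of $L^*W=0$ in $\R^m$ with $W(B_1)=1$, and it is a Muckenhoupt $A_\infty$ weight. Let $G(x,y)$ be the Green function of $-L$ in a ball $B_{2r}(x_0)$, and let $k(x,y):=G(x,y)/W(y)$. Off the diagonal, $k$ satisfies the interior Harnack and H\"older estimates in each variable. Moreover, for $x,y\in B_{3r/2}(x_0)$,
\begin{equation}\label{eq:green}
C^{-1}k(x,y)\leq\int_{|x-y|}^{4r}\frac{t\,dt}{W(B_t(y))}\leq Ck(x,y).
\end{equation}
All constants, including the $A_\infty$ constants, depend only on $m$ and $\Lambda$.
\end{theorem}

\subsection{Bellman equations in bounded domains}
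By (A2), there is $C=C(\Lambda,q)$ such that
\begin{equation}\label{eq:ham}
\Lambda^{-1}g-C|\nabla w|^\gamma\leq\min_\xi\{\xi\cdot\nabla w+f(x,\alpha,\xi)\}\leq\Lambda g-C^{-1}|\nabla w|^\gamma .
\end{equation}
A \emph{feedback for} $w\in\Wloc$ is a Borel selection $(\alpha(x),\xi(x))$ of minimizers in $H[w]$. Feedbacks exist, and they satisfy $|\xi|^q\leq C(\bar g+|\nabla w|^\gamma)$, so that $\xi\in L^{pq}_{\mathrm{loc}}$. The corresponding linear operator $\mathcal L$ satisfies
\begin{equation}\label{eq:lin}
\mathcal L(v-w)\geq H[v]-H[w]\qquad\forall\,v\in\Wloc .
\end{equation}
It obeys the weak and the strong maximum principle, see \cite[Theorem 9.1]{GT} and \cite{Sa}. In particular the comparison principle holds for $H[w]-\varepsilon w$, $\varepsilon\geq0$, in bounded domains.

\begin{theorem}\label{thm:bellman}
Assume (A1)--(A4), and let $D$ be a smooth bounded domain.
\begin{enumerate}[label=(\roman*)]
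\item Let $w\in W^{2,p}(D)$ satisfy $|\min_\alpha\tr(aD^2w)|\leq C_0|\nabla w|^\gamma+\varphi$. On compact subsets of $D$, and on all of $D$ if $w=0$ on $\partial D$, its $W^{2,p}$ norm is bounded in terms of $C_0$, $\|w\|_\infty$, $\|\varphi\|_{L^p}$ and the modulus of continuity of $a$.
\item If $w_n$ is bounded in $W^{2,p}(D)$, $w_n\to w$ uniformly and $H[w_n]\to\varphi$ uniformly, then $H[w]=\varphi$.
\item If $\varepsilon\geq0$ and $f\geq c$ for $x\in D$, then $H[w]=\varepsilon w+c$ has a nonnegative solution $w\in W^{2,p}(D)$ with $w=0$ on $\partial D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) is the $W^{2,p}$ estimate of \cite{CC,Wi}. Since $\gamma<2$, the gradient term is absorbed by means of $\|\nabla w\|_{L^{2p}}^2\leq C\|w\|_\infty\|w\|_{W^{2,p}}$. Statement (ii) is the stability theorem \cite[Theorem 3.8]{CCKS}, with the uniformly convergent gradients regarded as coefficients. For (iii), restrict the controls to $|\xi|\leq n$ and solve by \cite{Wi,DKL}. The solutions are nonnegative because $0$ is a subsolution. They are uniformly bounded by the Aleksandrov-Bakelman-Pucci (ABP) estimate, applied with $\xi=0$. They converge by (i) and the same stability theorem.
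\end{proof}

\section{Preliminary results}\label{sec:prelim}

\subsection{Supersolutions with the same gradient}
For $z\in\Sup$, the symbol $\nabla z$ denotes the approximate gradient.

\begin{lemma}\label{lem:compact}
Let $B$ be a ball.
\begin{enumerate}[label=(\roman*)]
\item If $z\in\Sup(B)$ and $z(x)<t$, then $\{z<t\}$ has density one at $x$. In particular $z$ is determined by its values a.e.
\item Functions in $\Sup(B)$ are approximately differentiable a.e. A uniformly bounded sequence in $\Sup(B)$ has a subsequence that converges a.e. to some $z\in\Sup(B)$, with $\nabla z_n\to\nabla z$ in measure and $\liminf_n\inf_Fz_n\geq\inf_Fz$ for every compact $F\subset B$.
\item If $z\in\Sup(B)$ is bounded and $\nabla z=0$ a.e., then $z$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply the weak Harnack inequality to $z-\inf_{B_{2r}(x)}z$, whose value at $x$ tends to $0$ with $r$.

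(ii) Let $z_n^t$ be the supremum of the paraboloids of Hessian $-tI$ lying below $z_n$. For fixed $t$ these functions are uniformly bounded and uniformly semiconvex. Along a subsequence, $z_n^t\to z^t$ locally uniformly and $\nabla z_n^t\to\nabla z^t$ a.e., for every $t\in\mathbb N$. By Theorem \ref{thm:KS}(iii), $|\{z_n\neq z_n^t\}|\to0$ as $t\to\infty$, uniformly in $n$. Hence a further subsequence converges a.e. to a function $z$, and $|\{z\neq z^t\}|\to0$. This gives the assertions on gradients. The lower relaxed limit of $z_n$ belongs to $\Sup(B)$ and lies a.e. between $z^t$ and $z$. It is therefore a representative of $z$, and the last assertion follows.

(iii) At a point of differentiability, the gradient of an inf-convolution of $z$ is that of a paraboloid touching $z$ from below. So if $z$ is not constant, some paraboloid touches $z$ from below at an interior point with nonzero gradient. Make the contact strict, and add small linear functions. By the ABP estimate, the resulting contact points fill a set of positive measure. On this set $\nabla z\neq0$ a.e.
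\end{proof}

We need a version of (iii) for the difference of two supersolutions. Such a difference need not satisfy any differential inequality, and we will know its gradient only on part of the ball.

\begin{proposition}\label{prop:const}
For every $\vartheta\in(0,1)$ there is $\delta=\delta(m,\Lambda,\vartheta)\in(0,\frac14)$ with the following property. Let $L_n$ be operators with smooth coefficients. Let $z_n,z_n'$ be smooth, nonnegative and uniformly bounded in $\overline B_6$, with $L_nz_n\leq0$ and $L_nz_n'\leq0$. Suppose that $z_n\to z$ and $z_n'\to z'$ a.e., and that
\[
\nabla z=\nabla z'\ \text{ a.e. in }\{z+z'<1\},\qquad \operatorname*{ess\,inf}_{B_1}\,(z+z')\leq\delta .
\]
Then $z-z'$ is constant in $B_1$ outside a set of proportion at most $\vartheta$.
\end{proposition}

\begin{proof}
Let $Z\in\Sup(B_6)$ be the representative of $z+z'$. If the conclusion fails, there are $t_0<t_1$ such that $\{z-z'\leq t_0\}$ and $\{z-z'\geq t_1\}$ both have proportion at least $\vartheta/2$ in $B_1$. Take a smooth $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,t_0]$ and to $1$ on $[t_1,\infty)$. Set $w:=\psi(z-z')$, so that $\nabla w=0$ a.e. in $\{Z<1\}$. We will bound $\inf_{B_1}Z$ from below in terms of $m,\Lambda,\vartheta$ only. Subsequences are not relabeled.

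\smallskip
\textit{Step 1. (A Riesz decomposition in the limit)}\\
Call a function \emph{harmonic} if it is a locally uniform limit of solutions of $L_nh_n=0$. Call it \emph{superharmonic} if it is locally bounded and is a limit in measure of $L_n$-supersolutions that are locally uniformly bounded from below. Harmonic functions form a vector space. Superharmonic functions form a convex cone, which contains $Z$ and the harmonic functions. By truncation and Lemma \ref{lem:compact}(ii), this cone is contained in $\Sup$.

Let $W_n,k_n$ be given by Theorem \ref{thm:green} for $L_n$ and a ball $B_{2r}(x_0)$. Write $k_n\nu=\int k_n(\cdot,y)\,d\nu(y)$. We may assume that $k_n\to k$ locally uniformly off the diagonal in $\overline B_{2r}(x_0)\times\overline B_r(x_0)$; equicontinuity at $\partial B_{2r}(x_0)$ comes from the usual barrier. We claim that for nonnegative measures on $\overline B_r(x_0)$,
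\begin{equation}\label{eq:conv}
\nu_n\to\nu\text{ weakly}\quad\Longrightarrow\quad k_n\nu_n\to k\nu\text{ in measure}.
\end{equation}
Indeed, \eqref{eq:green} gives
\[
\int_{B_\eta(y)}k_n(x,y)W_n(x)\,dx\leq C\int_0^{4r}\frac{W_n(B_{\min\{\eta,t\}}(y))}{W_n(B_t(y))}\,t\,dt .
\]
By the $A_\infty$ property this tends to $0$ with $\eta$, uniformly in $n$ and $y$. So the contribution of $\{|x-y|<\eta\}$ to $k_n\nu_n$ is uniformly small in $L^1(W_n\,dx)$, hence in Lebesgue measure. Once the kernel is cut off continuously near the diagonal, the potentials converge pointwise. This proves \eqref{eq:conv}.

Choose first $C$ and then $C'$ large. Then
\[
\zeta_n':=C'(z_n+z_n')-C(z_n-z_n')^2,\qquad\zeta_n:=\zeta_n'+\psi(z_n-z_n')
\]
are concave functions of $(z_n,z_n')$, nondecreasing in each variable on the relevant range. They are therefore uniformly bounded $L_n$-supersolutions. Take the kernels of $B_6$, and a smooth $0\leq\chi\leq1$ supported in $B_3$ with $\chi=1$ in $B_2$. For $\nu_n:=-\chi W_nL_n\zeta_n\,dx$, the maximum principle gives $0\leq k_n\nu_n\leq\operatorname{osc}\zeta_n$. Thus the masses of $\nu_n$ are bounded, by \eqref{eq:green}, and $\zeta_n-k_n\nu_n$ are uniformly bounded solutions in $B_2$. The same holds for $\zeta_n'$. Passing to the limit by \eqref{eq:conv} and subtracting, we obtain
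\begin{equation}\label{eq:riesz}
w=h+k\nu^+-k\nu^-\quad\text{a.e. in }B_2 .
\end{equation}
Here $h$ is harmonic, and $\nu^+-\nu^-$ is the Jordan decomposition of the difference of the two limit measures. The potentials $k\nu^\pm$ are bounded, since $\nu^\pm$ are dominated by those measures. They are superharmonic by \eqref{eq:conv}.

\smallskip
\textit{Step 2. (The measure $\nu^+$ does not charge $B_2\cap\{Z<1\}$)}\\
Suppose that it does. By Besicovitch's differentiation theorem, this set contains a point $x_0$ such that, as $r\to0$,
\[
\nu^-(B_r)=o(\nu^+(B_r)),\qquad\liminf r^{-m}\nu^+(B_r)>0 .
\]
In this step, balls are centered at $x_0$ and $r=8^{-j}$ with $j$ large. By a diagonal argument we have a limit kernel $k^r$ for each $B_{2r}$. Set $V_r^\pm:=k^r(\nu^\pm|_{B_r})$. The difference of the Green functions of two balls is a solution in the smaller one, so \eqref{eq:riesz} gives
\[
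w=h_r+V_r^+-V_r^-\quad\text{a.e. in }B_r,
\]
with $h_r$ harmonic. Let $\omega_r:=\lim_nr^2/W_n(B_r)$, which is at least $r^2/C$. By \eqref{eq:green}, we have $V_r^\pm\geq C^{-1}\omega_r\nu^\pm(B_r)$ in $B_r$, and $V_r^\pm\leq C\omega_r\nu^\pm(B_r)$ in $B_{3r/2}\setminus B_{5r/4}$. By the weak Harnack inequality, $[V_r^\pm]_{B_r}$ is comparable to $\omega_r\nu^\pm(B_r)$. Hence
\begin{equation}\label{eq:E}
E(r):=\min_{t\in\R}[w-t]_{B_r}+[V_r^+]_{B_r}\geq C^{-1}r^{m+2},\qquad[V_r^-]_{B_r}=o(E(r)).
\end{equation}
We show that $E(r/8)=o(E(r))$. This contradicts the lower bound in \eqref{eq:E}.

Let $t_r$ attain the minimum in \eqref{eq:E}, and set
\[
s_r(y):=\frac{(h_r-t_r+V_r^+)(x_0+ry)}{E(r)},\qquad e_r(y):=\frac{V_r^-(x_0+ry)}{E(r)},\qquad|y|<1 .
\]
Both functions belong to $\Sup$. The family $s_r$ is bounded in $L^{\epsilon_0}$, and it is uniformly bounded from below for $|y|<\frac12$ by Theorem \ref{thm:KS}(ii). Also $e_r\to0$ in $L^{\epsilon_0}$, so Lemma \ref{lem:compact}(ii), applied to $\min\{e_r,1\}$, gives $\nabla e_r\to0$ in measure. Now $\nabla w=0$ a.e. in $\{Z<1\}$, and this set has density one at $x_0$. Therefore $\nabla s_r\to0$ in measure.

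Apply Lemma \ref{lem:compact}(ii) and (iii) to $\min\{s_r,t\}$, with $t$ large compared with the $L^{\epsilon_0}$ bound. Every subsequence has a further subsequence along which $s_r$ converges a.e. in $\{|y|<\frac12\}$ to a constant, and $i_r:=\inf_{|y|\leq1/3}s_r$ converges to the same constant. By the weak Harnack inequality,
\begin{equation}\label{eq:flat}
s_r-i_r\to0\quad\text{in }L^{\epsilon_0}(\{|y|<\tfrac18\}).
\end{equation}
Together with $e_r\to0$, this shows that the first term of $E(r/8)$ is $o(E(r))$. For the second term, note that $h_r+V_r^+-V_{r/8}^+$ is superharmonic in $B_{r/4}$ and that $V^+_{r/8}$ vanishes continuously on $\partial B_{r/4}$. The minimum principle gives $V_{r/8}^+(x_0+ry)\leq E(r)(s_r(y)-i_r)$ a.e., and \eqref{eq:flat} applies again.

\smallskip
\textit{Step 3. (Conclusion)}\\
Let $F_j$ be an increasing sequence of compact sets exhausting the open set $B_2\cap\{Z>\frac12\}$. Let $\tilde\nu_j$ be the restriction of $\nu^+$ to $B_2\setminus F_j$. By Step 2, $k\tilde\nu_j\to0$ a.e. By \eqref{eq:riesz}, the function
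\[
Z_j:=Z+1-w+k\tilde\nu_j
\]
is superharmonic in $B_2\setminus F_j$. Since $Z_j\geq Z$ a.e., it exceeds $\frac12$ a.e. in a neighborhood of $F_j$. Hence $0\leq\min\{Z_j,\frac12\}\in\Sup(B_2)$. This function equals $\frac12$ a.e. in $\{w=0\}$, a set of proportion at least $\vartheta/2$ in $B_1$. The weak Harnack inequality gives $Z_j\geq c_1(m,\Lambda,\vartheta)>0$ a.e. in $B_1$. Letting $j\to\infty$, we get $Z\geq c_1$ a.e. in $B_1\cap\{w=1\}$. This set also has proportion at least $\vartheta/2$, so $\inf_{B_1}Z\geq c_2(m,\Lambda,\vartheta)>0$. It remains to choose $\delta<\min\{c_2,\frac14\}$.
\end{proof}

\subsection{The growth of subsolutions}

\begin{theorem}\label{thm:growth}
For every $M\geq1$ there is $K=K(m,\Lambda,\gamma,M)>0$ with the following property. Let $L$ be an operator, let $g_0\geq1$ be measurable, and let $u,v\in\Wloc(\R^m)$ with $u\geq0$. Suppose that, a.e. outside some ball $B_{R_0}$,
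\begin{equation}\label{eq:pair}
Lu\leq M|\nabla u|^\gamma-g_0,\qquad Lv\geq M^{-1}|\nabla v|^\gamma-Mg_0 .
\end{equation}
Then $v-Ku$ is bounded from above in $\R^m$.
\end{theorem}

We first set up the notation. Let $T\geq1$ be a large parameter, $K:=T^2$ and $\theta:=8^{-m}$. For $B=B_r(x)$ define
\[
\Gamma(x,r):=\min_{t\in\R}\fint_B\min\Big\{1,\frac{|v-t|}{Tr^{-\beta}}\Big\},
\]
and let $v_B\in v(\overline B)$ be a minimizer. The function $\Gamma$ is continuous, and it tends to $0$ as $r\to0$, locally uniformly in $x$. We call $B$ \emph{flat} if $\Gamma(x,r)\leq\theta$. In a flat ball, $|v-v_B|<Tr^{-\beta}$ outside a set of proportion at most $\theta$.

Let $B=B_r(x)$ and $B'=B_{r'}(x')$ be flat, with $r\leq r'\leq2r$ and $|x-x'|\leq r/2$. The two exceptional sets cannot cover $B_{r/2}(x)$, so
\begin{equation}\label{eq:neighbors}
|v_B-v_{B'}|\leq2Tr^{-\beta}.
\end{equation}
If $r\leq r'$ and all balls centered at $x$ of radius at most $r'$ are flat, summing over dyadic radii gives
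\begin{equation}\label{eq:vertical}
|v_{B_r(x)}-v_{B_{r'}(x)}|\leq C_0Tr^{-\beta},\qquad C_0:=2/(1-2^{-\beta}).
\end{equation}
Now set
\[
\rho(x):=\min\big(\{1\}\cup\{r>0:\Gamma(x,r)\geq\theta\}\big),\quad\sigma(x):=T\rho(x)^{-\beta},\quad\bar v(x):=v_{B_{\rho(x)}(x)} .
\]
The function $\rho$ is positive and lower semicontinuous. The functions $\sigma$ and $\bar v$ are locally bounded, and $\sigma\geq T$. Every $B_r(x)$ with $r\leq\rho(x)$ is flat, and either $\rho(x)=1$ or $\Gamma(x,\rho(x))=\theta$.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:pair} and $u\geq0$. There are $N,C_1,T$, depending only on $m,\Lambda,\gamma,M$, for which the following holds. Let $\phi:\R\to\R$ be $1$-Lipschitz, and set
\[
\Phi:=\phi(\bar v)+(v-\bar v)_+-Ku+N\sigma .
\]
Let $|x|>R_0+8$, $0<r\leq\rho(x)$ and $s:=Tr^{-\beta}$. If $\Phi\leq\Phi(x)+s$ in $B_{8r}(x)$, then
\[
\text{\upshape(a)}\quad(v-\bar v)_+(x)-Ku(x)\leq C_1s,\qquad\qquad\text{\upshape(b)}\quad r<\rho(x).
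\]
\end{lemma}

\begin{proof}
Let $\delta$ be given by Proposition \ref{prop:const} for $\vartheta=\theta/4$. We choose first a small $\kappa\in(0,1)$, then $N$ and $C_1$, and finally $T$.

\smallskip
\textit{Step 1. (Removing the points where $\rho$ is small)}\\
Let $\Omega$ be the connected component containing $x$ of the open set $\{y\in B_{8r}(x):\rho(y)>\kappa r\}$. By the continuity of $\Gamma$, every ball with center in $\overline\Omega$ and radius at most $\kappa r$ is flat. Any $y\in\overline\Omega$ is joined to $x$ by a chain of points of $\overline\Omega$ with steps at most $\kappa r/2$. In a shortest chain, points that are not consecutive are more than $\kappa r/2$ apart, so there are at most $C\kappa^{-m}$ points. We use \eqref{eq:neighbors} along the chain and \eqref{eq:vertical} at both ends, and obtain
\[
|\bar v(y)-\bar v(x)|\leq C_\kappa s+C_0\sigma(y),\qquad y\in\overline\Omega,
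\]
with $C_\kappa=C(m,\beta,\kappa)$. Let $w:=Ku-(v-\bar v(x))_+$. Then
\[
\Phi(y)-\Phi(x)\geq w(x)-w(y)+N(\sigma(y)-\sigma(x))-2|\bar v(y)-\bar v(x)| .
\]
Take $N:=4C_0+2C_\kappa+1$. Since $\sigma(x)\leq s$, the hypothesis on $\Phi$ gives
\begin{equation}\label{eq:reward}
w(y)-w(x)+2Ns\geq\tfrac N2\sigma(y),\qquad y\in\overline\Omega\cap B_{8r}(x).
\end{equation}
Set $C_1:=\frac N4\kappa^{-\beta}$ and
\[
\tilde z:=\frac{Ku-w(x)+2Ns}{C_1s},\qquad\tilde z':=\tilde z-\frac{v-\bar v(x)}{C_1s}.
\]
The left side of \eqref{eq:reward} equals $C_1s\min\{\tilde z,\tilde z'\}$, and $\sigma\geq\kappa^{-\beta}s$ on $\partial\Omega\cap B_{8r}(x)$. Therefore
\begin{equation}\label{eq:three}
\min\{\tilde z,\tilde z'\}\ \text{ is }\geq0\text{ in }\Omega,\quad\geq2\text{ on }\partial\Omega\cap B_{8r}(x),\quad=8\kappa^\beta\text{ at }x .
\end{equation}

\smallskip
\textit{Step 2. (Two approximate supersolutions in the whole ball)}\\
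We have $|\nabla(Ku)|^\gamma\leq2|\nabla(Ku-v)|^\gamma+2|\nabla v|^\gamma$. For large $K$, \eqref{eq:pair} thus implies
\begin{align*}
L(Ku)&\leq MK^{1-\gamma}|\nabla(Ku)|^\gamma-K,\\
L(Ku-v)&\leq2MK^{1-\gamma}|\nabla(Ku-v)|^\gamma-(2M)^{-1}|\nabla v|^\gamma .
\end{align*}
Rescale $B_{8r}(x)$ to $B_8$, keeping the same symbols. Since $r^{2-\gamma}s^{\gamma-1}=T^{\gamma-1}$ and $K=T^2$, in $\Omega$ we get
\begin{align*}
L\tilde z&\leq\eta|\nabla\tilde z|^\gamma-c_0Tr^q,\\
L\tilde z'&\leq\eta|\nabla\tilde z'|^\gamma-c_0T^{\gamma-1}|\nabla(\tilde z-\tilde z')|^\gamma .
\end{align*}
Here $\eta:=2M(C_1/T)^{\gamma-1}$ tends to $0$ as $T\to\infty$, and $c_0>0$ does not depend on $T$.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[\frac32,\infty)$. The function $\tau(t):=\int_0^te^{-\Lambda\eta t'}\chi(t')\,dt'$ satisfies $0\leq\tau'\leq1$ and $\tau''\leq-\Lambda\eta\tau'$. Redefine $\tilde z=\tilde z'=2$ outside $\Omega$, and set $z:=\tau(\tilde z)$ and $z':=\tau(\tilde z')$. By \eqref{eq:three}, these functions are constant near $\partial\Omega\cap B_8$. So they belong to $\Wloc(B_8)$, and they take values in $[0,\frac32]$. Using $t^\gamma\leq1+t^2$, we find for large $T$ that, a.e. in $B_8$,
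\begin{equation}\label{eq:sources}
Lz\leq\eta-\tfrac{c_0}2Tr^q\,\mathbf 1_E,\qquad Lz'\leq\eta-\tfrac{c_0}2T^{\gamma-1}|\nabla(\tilde z-\tilde z')|^\gamma\,\mathbf 1_E,
\end{equation}
where $E:=\{\tilde z<1,\ \tilde z'<1\}\subset\Omega$. In particular $z$, $z'$ and their minimum belong to $\Sup(B_8)$ once we add $\Lambda\eta(64-|y|^2)$ to them.

By \eqref{eq:three} and the weak Harnack inequality, we can fix $\kappa$ so that $8\kappa^\beta\leq\delta$ and, for large $T$,
\begin{equation}\label{eq:good}
E_0:=\{\min\{\tilde z,\tilde z'\}\leq\delta/4\}\subset\Omega\ \text{ has proportion at least }1-\theta/4\text{ in }B_1 .
\end{equation}
The ball $B_r(x)$ is flat. By \eqref{eq:vertical}, we have $|v-\bar v(x)|\leq(1+C_0)s\leq\frac\delta2C_1s$ in it, outside a set of proportion $\theta$. Hence
\begin{equation}\label{eq:half}
\{\tilde z+\tilde z'\leq\delta\}\ \text{ has proportion at least }\tfrac12\text{ in }B_1 .
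\end{equation}
At a point of this set we have $\tilde z\leq1$ and $u\geq0$. Thus $-w(x)\leq C_1s$, which is (a).

\smallskip
\textit{Step 3. (Proof of (b))}\\
Suppose that there are counterexamples with $T_n\to\infty$. We index all the objects by $n$, so that $r_n=\rho_n(x_n)$. The constants $\kappa,N,C_1,c_0$ stay fixed. By Theorem \ref{thm:KS}(iii), the sets $\{L_nz_n<-t\}$ and $\{L_nz_n'<-t\}$ have measure at most $Ct^{-\epsilon_0}$ in $B_6$, uniformly in $n$. Then \eqref{eq:sources} and \eqref{eq:half} show that $T_nr_n^q$ is bounded. So $r_n<1$ for large $n$, and
\begin{equation}\label{eq:nonflat}
\Gamma_n(x_n,r_n)=\theta .
\end{equation}
The second inequality in \eqref{eq:sources} shows that $\mathbf 1_{E_n}\nabla(\tilde z_n-\tilde z_n')\to0$ in measure in $B_6$.

By Lemma \ref{lem:compact}(ii), we may assume that $z_n\to z_\infty$ and $z_n'\to z'_\infty$ a.e., with gradients converging in measure. We have $\tau_n'\to1$ uniformly on $[0,1]$, and almost every point of $\{z_\infty+z_\infty'<1\}$ belongs to $E_n$ for large $n$. Therefore $\nabla z_\infty=\nabla z_\infty'$ a.e. in $B_6\cap\{z_\infty+z_\infty'<1\}$. By \eqref{eq:half}, $z_\infty+z_\infty'\leq\delta$ on at least half of $B_1$.

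The same limits are obtained from smooth supersolutions of smooth operators. To see this, mollify $z_n$, $z_n'$ and the coefficients of $L_n$ so finely that the positive parts of $L_nz_n$ and $L_nz_n'$ tend to $0$ in $L^m(B_7)$. Majorize both by a smooth function with the same property, and add its Green potential in $B_7$ to $z_n$ and $z_n'$. This potential is nonnegative, and it tends to $0$ uniformly by the ABP estimate.

Proposition \ref{prop:const} now shows that $z_\infty-z_\infty'$ equals a constant $t_*$ in $B_1$, outside a set of proportion $\theta/4$. Necessarily $|t_*|\leq\delta$. Combining this with \eqref{eq:good}, we see that outside a set of proportion $\theta/2+o(1)$ in $B_1$,
\[
\min\{\tilde z_n,\tilde z_n'\}\leq\delta/4\quad\text{and}\quad z_n-z_n'=t_*+o(1).
\]
At such points $z_n,z_n'<\frac12$, so they belong to $E_n$ and $\tilde z_n-\tilde z_n'=t_*+o(1)$. This means that $v_n=\bar v_n(x_n)+C_1t_*s_n+o(s_n)$ there. Hence $\Gamma_n(x_n,r_n)\leq\theta/2+o(1)$, which contradicts \eqref{eq:nonflat}.
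\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
Fix $N,C_1,T$ as in Lemma \ref{lem:local}. We first show that the locally bounded function
\[
\Phi_0:=(v-\bar v)_+-Ku+N\sigma
\]
is bounded from above. Suppose that $t:=\Phi_0(x)$ is positive and exceeds the supremum of $\Phi_0$ on $\overline B_{R_0+8}$. Let $\mu:=1/(2C_1+2N)$, and define $r\leq\rho(x)$ by
\[
s=Tr^{-\beta}=\max\{\sigma(x),\mu t\}.
\]
If $s=\sigma(x)$, then (b) fails. If $s=\mu t$, then (a) fails, because it would give $t\leq(C_1+N)s=t/2$. By Lemma \ref{lem:local} with $\phi=0$, there is thus a point $x'$ with
\[
\Phi_0(x')>t+s\geq(1+\mu)t,\qquad|x'-x|<8r\leq8\,(T/(\mu t))^{1/\beta}.
\]
Iterating, we obtain a convergent sequence along which $\Phi_0\to\infty$. This is impossible.

Now let $j\in\mathbb N$ and $\Phi:=\min\{\bar v,j\}+\Phi_0$. This function is bounded from above, so there is $x$ with $\Phi\leq\Phi(x)+T\leq\Phi(x)+\sigma(x)$ in $\R^m$. Lemma \ref{lem:local}(b), applied with $r=\rho(x)$, forces $|x|\leq R_0+8$. Hence
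\[
\min\{\bar v,j\}+\Phi_0\leq T+\sup_{\overline B_{R_0+8}}(\bar v+\Phi_0)\quad\text{in }\R^m .
\]
The right side does not depend on $j$. We let $j\to\infty$ and use $v-Ku\leq\bar v+\Phi_0$.
\end{proof}

\section{Main results}\label{sec:main}

Assumptions (A1)--(A3) are in force throughout this section. By \eqref{eq:ham} and (A3), for every $c\in\R$ there is a radius $R(c)\geq1$ such that, for $|x|\geq R(c)$,
\begin{equation}\label{eq:far}
\min_\alpha g\geq2\Lambda(1+|c|)\qquad\text{and}\qquad H[-\eta|x|]\geq c\quad\forall\,\eta\in[0,1].
\end{equation}

\subsection{The primal problem}
The first lemma is a form of the known regularity of solutions to \eqref{eq:fpk}, see \cite{BKR}.

\begin{lemma}\label{lem:measures}
Let $\pi_n$ be probability measures with $\sup_n\int f\,d\pi_n<\infty$. Suppose that $|\int\mathcal L_{\alpha,\xi}\varphi\,d\pi_n|\leq\eta_n\|\varphi\|_\infty$ for all $\varphi\in C_0^\infty(\R^m)$, with $\eta_n\to0$. Then the $x$-marginals have densities bounded in $L^{p/(p-1)}_{\mathrm{loc}}$. Moreover, a subsequence converges weakly to some $\pi\in\mathcal M$, and $\int F\,d\pi\leq\liminf\int F\,d\pi_n$ for every $F\geq0$ that is Borel in $x$ and continuous in the controls.
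\end{lemma}

\begin{proof}
Given $0\leq\psi\in C_0^\infty(B_R)$, solve $\mathcal P^-\zeta=\psi$ in $B_{2R}$ with zero boundary values. Then $\zeta$ is $C^2$ and $\|\zeta\|_{C^1}\leq C_R\|\psi\|_{L^p}$, by \cite{CC,Wi}. Take as test function $\chi\zeta$, where $0\leq\chi\in C_0^\infty(B_{2R})$ equals $1$ in $B_R$. Since $\int|\xi|\,d\pi_n$ is bounded, we get $\int\psi\,d\pi_n\leq C_R\|\psi\|_{L^p}$. This is the first assertion.

By (A2) and (A3), the sequence is tight and $|\xi|$ is uniformly integrable. By the Scorza-Dragoni theorem, an integrand that is Borel in $x$ and continuous in the controls becomes jointly continuous after removing an open set of $x$ of small Lebesgue measure. The marginals give uniformly small mass to such sets. So the integrals of bounded integrands of this type converge along a weakly convergent subsequence. The remaining assertions follow by truncation.
\end{proof}

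In particular, for $\pi\in\mathcal M$, the identity \eqref{eq:fpk} extends by mollification to all $\varphi\in W^{2,p}(\R^m)$ with compact support. The next lemma uses barriers of the type introduced by Lasry and Lions \cite{LL}.

\begin{lemma}\label{lem:barrier}
For every $R\geq1$ there is $C_R$ such that the following hold for all $w\in W^{2,p}(B_{4R})$.
\begin{enumerate}[label=(\roman*)]
\item If $H[w]\geq0$, then $\sup_{B_R}w\leq\sup_{B_r(y)}w+C_Rr^{-\beta}$ for $y\in B_R$ and $0<r\leq1$.
\item If $H[w]\geq\varepsilon w+c$ with $\varepsilon\in[0,1]$ and $c\in\R$, then $\varepsilon w+c\leq C_R$ in $B_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta\in W^{2,p}(B_{4R})$ solve $\mathcal P^-\zeta=\Lambda\bar g$, so that $\zeta$ and $\nabla\zeta$ are bounded. By \eqref{eq:ham}, $\hat w:=w+\zeta$ satisfies
\begin{equation}\label{eq:barrier}
\mathcal P^+\hat w-C^{-1}|\nabla\hat w|^\gamma+C_R\geq H[w].
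\end{equation}
Define $\phi$ by $\phi(r)=0$ and $\phi'(t)=C_R'(t^{1-q}+(3R-t)^{1-q})$. It blows up at $t=3R$, and it is at most a multiple of $r^{-\beta}$ for $t\leq2R$. Recall that $(q-1)\gamma=q$ and $\gamma>1$. For $C_R'$ large, independently of $r$, the left side of \eqref{eq:barrier} is negative when evaluated on $\phi(|x-y|)$. So $\hat w-\phi(|x-y|)$ attains its maximum over $\{r\leq|x-y|<3R\}$ on the inner sphere, which proves (i).

For (ii), take $y=0$ and $r=1$, and modify the barrier in $B_2$ to obtain a nonnegative $\tilde\phi\in C^2(B_{3R})$. At a maximum point $x_0$ of $\hat w-\tilde\phi$, \eqref{eq:barrier} gives $\varepsilon w(x_0)+c\leq C_R$. Moreover $w\leq w(x_0)+C_R$ in $B_R$.
\end{proof}

\begin{proposition}\label{prop:exist}
Assume also (A4). Then \eqref{eq:hjb} has a solution with $u\geq0$ and $c=\val\eqref{P}$. For every feedback for $u$, problem \eqref{P} has a minimizer concentrated on the graph of that feedback.
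\end{proposition}

\begin{proof}
\textit{Step 1. (The discounted equation)}\\
For $0<\varepsilon\leq1$, let $w_{\varepsilon,R}\geq0$ solve $H[w]=\varepsilon w$ in $B_R$ with zero boundary values. These functions increase with $R$. By Lemma \ref{lem:barrier}(ii) and Theorem \ref{thm:bellman}, they converge to a solution $u_\varepsilon\geq0$ in $\R^m$, and $\varepsilon u_\varepsilon$ is locally bounded, uniformly in $\varepsilon$.

Let $c_1:=\sup_\varepsilon\varepsilon u_\varepsilon(0)$, and let $x_\varepsilon$ minimize $u_\varepsilon$ on $\overline B_{R(c_1)}$. For $\eta\in(0,1]$, the open set $\{u_\varepsilon<u_\varepsilon(x_\varepsilon)-\eta|x|\}$ is bounded and lies outside this ball. In it we have $H[u_\varepsilon]\leq c_1\leq H[-\eta|x|]$, so it is empty by comparison. Hence $\tilde u_\varepsilon:=u_\varepsilon-u_\varepsilon(x_\varepsilon)\geq0$ in $\R^m$.

\smallskip
\textit{Step 2. (The limit $\varepsilon\to0$)}\\
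Let $r$ be the largest number in $(0,\frac14]$ such that $\tilde u_\varepsilon\leq r^{-\beta}$ in $B_r(x_\varepsilon)$. By Lemma \ref{lem:barrier}(i), $\tilde u_\varepsilon\leq C_Rr^{-\beta}$ in $B_R$ for every $R$. Suppose that $r<\frac14$. Then $\hat u(y):=r^\beta\tilde u_\varepsilon(x_\varepsilon+ry)$ is nonnegative and bounded in $B_4$, uniformly in $\varepsilon$, with $\hat u(0)=0$ and $\sup_{B_1}\hat u=1$. It satisfies the inequality of Theorem \ref{thm:bellman}(i), with rescaled coefficients and $\|\varphi\|_{L^p(B_4)}\leq Cr^{q-m/p}$. So $\nabla\hat u$ is bounded in $B_3$, and the gradient term can be regarded as a bounded drift. The Harnack inequality gives $1\leq Cr^{q-m/p}$.

Thus $r$ is bounded away from zero, and $\tilde u_\varepsilon$ is locally bounded, uniformly in $\varepsilon$. Along a sequence $\varepsilon\to0$, we have $\varepsilon\min u_\varepsilon\to c$ and $\tilde u_\varepsilon\to u\geq0$. By Theorem \ref{thm:bellman}, $H[u]=c$.

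\smallskip
\textit{Step 3. (Every $\pi\in\mathcal M$ has cost at least $c$)}\\
Extend $w=w_{\varepsilon,R}$ by zero. Let $\chi$ be smooth and convex, vanishing near $0$, with $0\leq\chi'\leq1$. Then $\chi(w)\in W^{2,p}(\R^m)$ has compact support, and $\mathcal L_{\alpha,\xi}\chi(w)\geq\chi'(w)(\varepsilon w-f)$. By \eqref{eq:fpk}, $\int f\,d\pi\geq\varepsilon\int\chi'(w)w\,d\pi$. Let $\chi'\to1$ on $(0,\infty)$, and then $R\to\infty$. This gives $\int f\,d\pi\geq\varepsilon\min u_\varepsilon$, and hence $\int f\,d\pi\geq c$.

\smallskip
\textit{Step 4. (A measure with cost at most $c$)}\\
Fix a feedback $(\alpha(\cdot),\xi(\cdot))$ for $u$. By \cite{Kr2}, the equation
\[
dX_t=\xi(X_t)\,dt+\sqrt{2a(X_t,\alpha(X_t))}\,dB_t,\qquad X_0=0,
\]
has a weak solution up to the exit time from $B_{n^2}$, and It\^o's formula holds for $W^{2,p}$ functions. Let $\tau_n$ be the minimum of that exit time and $n$. Since $u\geq0$,
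\[
\mathbb E\int_0^{\tau_n}f(X_t,\alpha(X_t),\xi(X_t))\,dt\leq u(0)+c\,\mathbb E\tau_n .
\]
By (A2), $\mathbb E|X_{\tau_n}|\leq Cn$. So $\mathbb P(\tau_n<n)\leq C/n$ and $\mathbb E\tau_n\to\infty$. Let $\pi_n$ be the mean occupation measure of $(X,\alpha(X),\xi(X))$ on $[0,\tau_n]$, divided by $\mathbb E\tau_n$. Lemma \ref{lem:measures} applies with $\eta_n=2/\mathbb E\tau_n$, and it yields $\pi\in\mathcal M$ with $\int f\,d\pi\leq c$. Taking for $F$ the distance from $(\alpha,\xi)$ to $(\alpha(x),\xi(x))$, we see that $\pi$ is concentrated on the graph of the feedback.
\end{proof}

\subsection{The dual problem}
We now compare an arbitrary subsolution with a supersolution bounded from below.

\begin{proposition}\label{prop:comp}
Assume also (A4). Let $u,v\in\Wloc(\R^m)$ satisfy $H[u]\leq c\leq H[v]$, with $u$ bounded from below. Then $u-v$ is constant.
\end{proposition}

\begin{proof}
We may assume $u\geq0$. Let $D:=\{|x|>R(c)\}$, so that $f\geq c$ for $x\in D$. Solve $H[w_n]=c$ in $D\cap B_n$ with zero boundary values. The functions $w_n$ are nonnegative, increase with $n$, and lie below every nonnegative supersolution in $D$. By Theorem \ref{thm:bellman}, they converge to a solution $u_0\leq u$ of $H[u_0]=c$ in $D$. This is the smallest nonnegative supersolution in $D$.

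Take a feedback for $u_0$. Set $L:=\tr(a(x,\alpha(x))D^2\,\cdot\,)$ and $g_0:=g(x,\alpha(x))/(2\Lambda)\geq1$. By \eqref{eq:ham} and \eqref{eq:far}, in $D$ we have
\[
Lu_0\leq C|\nabla u_0|^\gamma-g_0,\qquad Lv\geq C^{-1}|\nabla v|^\gamma-Cg_0 .
\]
Apply Theorem \ref{thm:growth}, after cutting off $u_0$ near $\partial D$. It gives $v\leq Ku_0+C_2$ in $D$ for some constant $C_2$.

Following \cite{MV}, consider
\[
z:=u_0+\frac{u_0-v+C_2}K\geq0 .
\]
Up to a constant, $u_0$ equals $\frac K{K+1}z+\frac1{K+1}v$. As $H$ is concave,
\[
c=H[u_0]\geq\tfrac K{K+1}H[z]+\tfrac1{K+1}c .
\]
So $z$ is a nonnegative supersolution in $D$, and $z\geq u_0$ by minimality. In other words, $v\leq u_0+C_2\leq u+C_2$ in $D$.

For $0<t<1$, the function $v_t:=tv-(1-t)|x|$ is a subsolution in $D$, by concavity and \eqref{eq:far}. Moreover $v_t-u\to-\infty$ at infinity. Hence $v_t-u$ attains its maximum over $\overline D$ on $\partial D$. Letting $t\to1$, we find that $v-u$ attains its maximum over $\R^m$. By \eqref{eq:lin} and the strong maximum principle, it is constant.
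\end{proof}

\subsection{The ergodic HJB equation}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), with $q>2$ and $m<p<\infty$.
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{P} has a minimizer, and $\val\eqref{P}=\val\eqref{D}$. We denote this number by $c^*$.
\item If $c\in\R$ and $u,v\in\Wloc(\R^m)$ satisfy $H[u]\leq c\leq H[v]$ a.e., and $u$ is bounded from below, then $u-v$ is constant.
\item Assume also (A4). Then \eqref{eq:hjb} has a solution with $u$ bounded from below if and only if $c=c^*$. Up to an additive constant, this $u$ is the only function in $\Wloc(\R^m)$ with $H[u]\geq c^*$. For every feedback for $u$, with linear operator $\mathcal L$, there is a probability solution $\mu$ of $\mathcal L^*\mu=0$ such that
\[
c^*=\int_{\R^m}f(x,\alpha(x),\xi(x))\,d\mu(x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1. (Continuous diffusion)}\\
Assume (A4), and let $(c^*,u)$ be the solution from Proposition \ref{prop:exist}. If $H[v]\geq c\geq c^*$, then $v-u$ is constant by Proposition \ref{prop:comp}, and so $c=c^*$. This proves (i) and the uniqueness among subsolutions. If $(c,\tilde u)$ is a solution with $\tilde u$ bounded from below, it follows that $c\leq c^*$. Then $H[\tilde u]\leq c^*\leq H[u]$, so $\tilde u-u$ is constant and $c=c^*$. The measure $\mu$ is the $x$-marginal of the minimizer in Proposition \ref{prop:exist}. Thus the whole theorem holds under (A4).

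\smallskip
\textit{Step 2. (Moving the discontinuities of $a$ into the cost)}\\
We now drop (A4). Let $\lambda\in L^p_{\mathrm{loc}}(\R^m)$ be Borel, finite and nonnegative. Consider the problem with controls $(\alpha,a')\in A\times\mathbb S$, diffusion matrix $a'$, and cost
\[
f^\lambda(x,\alpha,a',\xi):=f(x,\alpha,\xi)+\lambda(x)\,|a'-a(x,\alpha)|,
\]
where $|\cdot|$ is the Frobenius norm. This problem satisfies (A1)--(A4). Let $H^\lambda$ be its Hamiltonian, and let $(c^\lambda,u^\lambda)$ be its solution from Step 1. The choice $a'=a(x,\alpha)$ shows that
\[
H^\lambda\leq H\qquad\text{and}\qquad c^\lambda\leq\val\eqref{P}.
\]
Given $v\in\Wloc(\R^m)$ with $H[v]\geq c$, take $\lambda:=|D^2v|$. This choice is allowed because (A3) does not restrict the growth of the cost. Then $H^\lambda[v]=H[v]$. Step 1 gives $c\leq c^\lambda$, and hence $\val\eqref{D}\leq\val\eqref{P}$. In the situation of (ii) we also have $H^\lambda[u]\leq c\leq H^\lambda[v]$, so (ii) follows from Proposition \ref{prop:comp}.

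\smallskip
\textit{Step 3. (The reverse inequality)}\\
Take $\lambda\equiv n$. Since $H[u^n]\geq H^n[u^n]=c^n$, we have $c^n\leq\val\eqref{D}$. The latter is finite by Lemma \ref{lem:barrier}(ii) with $\varepsilon=0$. Let $\pi_n$ be a minimizer of the primal problem with cost $f^n$. Then
\[
\int f\,d\pi_n+n\int|a'-a(x,\alpha)|\,d\pi_n=c^n\leq\val\eqref{D}.
\]
Apply Lemma \ref{lem:measures} with the control set $A\times\mathbb S$. The limit measure solves the corresponding equation \eqref{eq:fpk}, is concentrated on $\{a'=a(x,\alpha)\}$, and integrates $f$ to at most $\val\eqref{D}$. Its projection on the variables $(x,\alpha,\xi)$ therefore belongs to $\mathcal M$ and has cost at most $\val\eqref{D}$. Together with Step 2, this proves (i).
\end{proof}

\begin{remark}\label{rmk:compact}
The theorem has no analogue for compact control sets, even with an inward drift. Consider the uncontrolled equation
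\[
\Delta u-x\cdot\nabla u+1+|x|^2=c .
\]
For every $c\in\R$ it has the smooth radial solution given by
\[
u'(r)=r^{1-m}e^{r^2/2}\int_0^r(c-1-t^2)\,t^{m-1}e^{-t^2/2}\,dt ,
\]
and this solution is bounded from below whenever $c\geq m+1$. The primal value is the Gaussian mean $m+1$, while the dual value without growth conditions is $+\infty$.
\end{remark}

\begin{remark}
Without (A4) we do not claim that the supremum in \eqref{D} is attained. Statement (ii) concerns $\Wloc$ functions only. For two generalized solutions, comparison can fail already in a ball \cite{Na}.
\end{remark}

\end{document}
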